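# On the Exact Asymptotic Worst-Case Cost of Adaptive Testing for Software Reliability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptive testing strategy must learn the failure rates that determine the best allocation of tests, and so it incurs some excess variance. This work determines that excess in the worst case, including its leading constant. Test outcomes are independent and binary, and the operational profile $p$ is fixed. The failure rates are at most $\varepsilon\le1/2$, and the number $t$ of tests satisfies $t\varepsilon\to\infty$. Unrestricted failure rates are also covered. Put $v^2=\varepsilon(1-\varepsilon)$. After a necessary repair, Adaptive Testing with Gradient Descent (AT-GD) has worst-case excess $(\Phi(p)+o(1))(v/t)^{4/3}$, where $\Phi$ is explicit and the criterion is the usual variance formula evaluated at the realized allocation. The optimum over all strategies that know $t$ and $\varepsilon$ is $\gamma_1$ times this quantity. For the true variance of exactly unbiased estimators it is $\gamma_2$ times this quantity. The universal constants $\gamma_1\in[0.53,0.60]$ and $\gamma_2\in[0.63,0.83]$ are values of Poisson estimation games. The constant for the mean squared error of arbitrary estimators is characterized in the same way.

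**Index Terms**—Adaptive testing, minimax regret, operational profile, software reliability, stratified sampling

## 1 Introduction

Tests of critical software are expensive, so a reliability assessment should obtain as much precision as its budget allows. When the input domain is partitioned, precision depends on how the tests are shared among the subdomains. The Optimal Allocation (OA) is classical [2], but it depends on the unknown failure rates.

Lv, Yin, and Cai [1] proposed AT-GD, which always tests the subdomain with the largest estimated variance reduction. Their main theorem states that, for fixed failure rates, the difference between the variances of AT-GD and OA tends to zero. Their proof also addresses the convergence of the allocation proportions.

Three questions remain. How large is the difference when some subdomains fail too rarely for their rates to be learned accurately? Can another strategy make it smaller? Finally, the variance in [1] is the formula for a fixed allocation, evaluated at a random one. What can be guaranteed for the actual error of the estimate?

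The closest results come from stratified Monte Carlo integration. For $m$ equally likely subdomains and the variance formula just described, Carpentier and Munos [4] proved a minimax lower bound of order $m^{1/3}t^{-4/3}$. Their upper bound matches it up to constant and logarithmic factors, and they conjectured a lower bound for general weights. Bounds on the actual error appear in [5]. These results do not determine a leading constant.

This study determines the constants for independent binary outcomes and any fixed profile. Theorem 1 gives the exact asymptotic worst case of the repaired AT-GD in closed form. Theorem 2 gives the exact asymptotic optimum under three criteria, in terms of the values of Poisson games. A new strategy, Adaptive Testing with Poisson plans (AT-P), approaches that optimum. Both theorems allow the bound $\varepsilon$ on the failure rates to vanish, provided that $t\varepsilon\to\infty$.

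Section 2 states the problem, and Section 3 presents the strategies and theorems. Section 4 compares the guarantees and lists their limitations. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions

1. The software is frozen and has $m\ge2$ subdomains. The operational profile $p$ is known and fixed, with $p_i>0$ and $\sum_ip_i=1$. Write $p(A)=\sum_{i\in A}p_i$.
2. A test from subdomain $i$ fails with probability $\theta_i$, independently of the past. The reliability is $1-f$, where $f=\sum_ip_i\theta_i$.
3. A strategy chooses $t$ tests sequentially, possibly at random, and reports an estimate $\hat f$. Subdomain $i$ receives $n_i$ tests, of which $F_i$ fail.
4. The vector $\theta$ lies in a set $\Theta$. In the *restricted case*, $\Theta=[0,\varepsilon]^m$ with $0<\varepsilon\le1/2$. In the *unrestricted case*, $\Theta=[0,1]^m$ and we set $\varepsilon=1/2$. Strategies may depend on $t$ and $\Theta$.
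5. Limits are taken as $t\varepsilon\to\infty$, and $\varepsilon$ may depend on $t$.

### 2.2 Optimal Allocation Solution

Let $\sigma_i^2=\theta_i(1-\theta_i)$. OA takes $n_i$ proportional to $p_i\sigma_i$ and has variance
$$V^*=\frac1t\Big(\sum_ip_i\sigma_i\Big)^2 .$$

Three criteria are compared with $V^*$:

- **Nominal variance:** $L_1=E\sum_ip_i^2\sigma_i^2/n_i$, with $0/0=0$. This is the expectation of the quantity studied in [1].
- **Unbiased variance:** $L_2=\operatorname{Var}(\hat f)$, for strategies with $E\hat f=f$ for every $\theta$.
- **Mean squared error:** $L_3=E(\hat f-f)^2$, for arbitrary strategies.

The minimax excess is
$$\rho_j=\inf_{\text{strategies}}\ \sup_{\theta\in\Theta}(L_j-V^*),\qquad j=1,2,3.$$

The following scales are used throughout:
$$v=\sqrt{\varepsilon(1-\varepsilon)},\qquad h=(v/t)^{2/3},\qquad \omega=th=v/\sqrt h .$$
Assumption 5 gives $\omega\to\infty$ and $h\to0$. Put $u_i=\sigma_i/\sqrt h$, $s_A=\sum_{i\in A}p_iu_i$, and $s=\sum_ip_iu_i$. Then $u_i\le\omega$ on $\Theta$, and $V^*=h^2s^2/\omega$. A *scaled* loss is a loss divided by $h^2$.

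The profile enters the results through
$$\Phi(p)=\max_A\,(1-p(A))^{4/3}\sum_{i\in A}p_i^{2/3},\tag{1}$$
where $A$ ranges over the nonempty proper subsets of $\{1,\dots,m\}$.

## 3 Adaptive Solutions

### 3.1 AT-GD Strategy

AT-GD tests each subdomain once. It then repeatedly selects a maximizer of $p_i\hat\sigma_i/n_i$, where $\hat\sigma_i^2=\hat\theta_i(1-\hat\theta_i)$. In [1], $\hat\theta_i=1/(n_i+1)$ if $F_i=0$, and $\hat\theta_i=F_i/n_i$ otherwise.

**Observation 1.** With this estimator, the nominal variance need not tend to zero.

**Explanation.** Suppose that the first test in subdomain 1 fails and the first test in subdomain 2 succeeds. Then $\hat\sigma_1=0$, while $\hat\sigma_2$ stays positive forever. Subdomain 1 is never tested again, so $L_1\ge\theta_1(1-\theta_2)p_1^2\sigma_1^2$.

From now on, AT-GD includes the symmetric repair $\hat\theta_i=n_i/(n_i+1)$ when $F_i=n_i$.

**Theorem 1.** *Under Assumptions 1–5, the repaired AT-GD, with any tie-breaking rule, satisfies*
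$$\sup_{\theta\in\Theta}(L_1-V^*)=(\Phi(p)+o(1))\,(v/t)^{4/3}.$$

**Proof.** See Appendix A. □

### 3.2 AT-P

The worst case arises from subdomains whose failure rates are of order $h$. They receive about $1/h$ tests, and their failures resemble Poisson streams. AT-P treats these subdomains with a plan designed for such streams.

#### 3.2.1 Poisson Plans

Consider $k$ independent Poisson streams with unknown rates $\lambda_i\ge0$ and known nonzero weights $w_i$. Write $|\lambda|^3=\sum_i\lambda_i^3$.

A *plan* takes successive looks. For each look it chooses a stream and a duration, using earlier observations and private randomness. It then records the event times in a fresh stretch of that stream. At the end it reports an estimate $\delta$.

Let $\tau$ be the total duration and $K$ the total number of events. Each plan must have a constant $b\ge1$ such that it takes at most $b$ looks, $1/b\le\tau\le b$, and $|\delta|\le b(1+K)$.

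The counterparts of the three criteria are
$$\ell_1=w^2E\frac{\lambda}{\tau},\qquad \ell_2=E(\delta-w\lambda)^2,\qquad \ell_3=E\Big(\delta-\sum_iw_i\lambda_i\Big)^2 .$$
For $j=1,2$ there is one stream, and for $j=2$ we require $E\delta=w\lambda$ for all $\lambda$. The *regret at price* $c>0$ is
$$r(\lambda)=\ell_j+c^2E\tau-2c\sum_i|w_i|\sqrt{\lambda_i}.$$

At price 1, define
$$G_j(w)=\sup_\pi\ \inf_{\text{plans}}\int r\,d\pi,\qquad \gamma_j=G_j(1),\tag{2}$$
where $\pi$ ranges over priors with finite third moments.

Changing the unit of time shows that the value at price $c$ is $c^{4/3}G_j(w)$. It also shows that $G_j(w)=\gamma_j|w|^{2/3}$ for one stream. For $j=1,2$ and a vector $w$, define $G_j(w)=\gamma_j\sum_i|w_i|^{2/3}$.

**Lemma 1.**

*(a) $0.53\le\gamma_1\le0.60$, $\ 0.63\le\gamma_2\le0.83$, and $\gamma_3\ge0.29$.*

*(b) $\gamma_3\sum_i|w_i|^{2/3}\le G_3(w)\le\gamma_2\sum_i|w_i|^{2/3}$.*

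*(c) In each game (2), for every $\eta>0$, some plan satisfies $r(\lambda)\le G_j(w)+\eta(1+|\lambda|^3)$ for all $\lambda$.*

**Proof.** See Appendix B. □

#### 3.2.2 Test Case Selection Scheme

Let $A$ be a set of subdomains with weights $w_i=\pm p_i$. If $w_i>0$, an *event* means a failure and $\lambda_i=\theta_i/h$. If $w_i<0$, an event means a success and $\lambda_i=(1-\theta_i)/h$. Then $f_A=\sum_{i\in A}p_i\theta_i$ equals $h\sum_iw_i\lambda_i$ plus a known constant.

The next lemma turns a plan into a testing routine with a hard limit on the number of tests.

**Lemma 2.** *Fix $j$, $A$, $w$, and $\eta\in(0,1)$. There is a constant $b'$ such that, for all sufficiently small $h$ and all $c\in[\eta,1]$, some routine on $A$ has the following properties. It uses $T/h$ tests, where always $T\le b'$. Its scaled loss $\ell$ for $f_A$ under criterion $j$ satisfies*
$$\ell+c^2ET-2cs_A\le c^{4/3}G_j(w)+\eta(1+|\lambda|^3)\tag{3}$$
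*for all failure rates in $[0,1]^A$. For $j=2$ it is exactly unbiased.*

**Proof.** See Appendix C. □

#### 3.2.3 Asymptotic Analysis

Let
$$C_j=\max_{A,w}\,(1-p(A))^{4/3}G_j(w).$$
Here $A$ is as in (1). In the restricted case $w=(p_i)_{i\in A}$, and in the unrestricted case all signs $w_i=\pm p_i$ are allowed.

**Theorem 2.** *Under Assumptions 1–5,*
$$\rho_j=(C_j+o(1))\,(v/t)^{4/3},\qquad j=1,2,3.$$
*The constants satisfy*
$$C_1=\gamma_1\Phi(p),\qquad C_2=\gamma_2\Phi(p),\qquad \gamma_3\Phi(p)\le C_3\le\gamma_2\Phi(p),$$
*and $C_3=\gamma_3\Phi(p)$ if $m=2$. With suitable parameters, the limiting worst-case constant of AT-P is arbitrarily close to $C_j$.*

**Proof.** See Appendix D. □

#### 3.2.4 AT-P Algorithm

The parameters are $\alpha,\eta\in(0,1)$. The algorithm is defined for all sufficiently large $\omega$.

1. Run $n_0=\lceil\alpha/h\rceil$ pilot tests in each subdomain.
2. Put $i$ in $A$, with $w_i=p_i$, if it shows at most $\alpha^{-3}$ failures. In the unrestricted case, also put $i$ in $A$, with $w_i=-p_i$, if it shows at most $\alpha^{-3}$ successes. Let $B$ be the complement of $A$.
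3. Let $\tilde\theta_i$ be the pilot failure frequency, capped at $\varepsilon$ in the restricted case. Put $\tilde u_i=\sqrt{\tilde\theta_i(1-\tilde\theta_i)/h}$ and $\tilde s=\sum_{i\in B}p_i\tilde u_i$.
4. Run the routine of Lemma 2 on $A$ at price $c=\max(\eta,\tilde s/\omega)$, using fresh tests.
5. Put $\omega'=\omega-T-mh(n_0+1)$. Run $\lceil\omega'p_i\tilde u_i/(h\tilde s)\rceil$ fresh tests in each $i\in B$.
6. Report the estimate from Step 4 plus the $p$-weighted sum of the failure frequencies from Step 5.

Steps concerning an empty set are skipped. At most $t$ tests are needed, and any remaining tests are run and ignored.

### 3.3 Sensitivity to the Operational Profile

Order the profile so that $p_1\ge\dots\ge p_m$, and let $\Psi=\sum_{i\ge2}p_i^{2/3}$. Then
$$2^{-7/3}\Psi\le\Phi(p)\le\Psi .\tag{4}$$

For the lower bound, let $A$ consist of the even indices. Then $p(A)\le1/2$ and $\sum_Ap_i^{2/3}\ge\Psi/2$. For the upper bound, only the case $1\in A$ needs attention. There the contribution of subdomain 1 is at most $(1-p(A))^{2/3}\le\sum_{i\notin A}p_i^{2/3}$.

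Carpentier and Munos [4, Section 4.3] conjectured a lower bound of order $t^{-4/3}\sum_ip_i^{2/3}$ for the nominal excess. If $p_1\le1/2$, then $\Psi\ge p_1^{2/3}$. Theorem 2 and (4) therefore prove that bound for each such profile and all large $t$, with a universal constant. For binary outcomes and general profiles, the largest weight must be omitted from the sum.

For the uniform profile, $\Phi(p)\sim\frac37(\frac47)^{4/3}m^{1/3}$ as $m$ grows. The maximizing set contains about three sevenths of the subdomains.

## 4 Comparison and Validity

### 4.1 Comparison of the Guarantees

TABLE 1
Limiting Worst-Case Excess in Units of $\Phi(p)(v/t)^{4/3}$

| Strategy | Criterion | Constant |
|---|---|---|
| Repaired AT-GD | Nominal variance | $1$ |
| Optimal | Nominal variance | $\gamma_1\in[0.53,0.60]$ |
| Optimal unbiased | True variance | $\gamma_2\in[0.63,0.83]$ |
| Optimal | Mean squared error | $C_3/\Phi(p)\in[0.29,0.83]$ |

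AT-GD has the optimal order and the optimal dependence on the profile. However, for every profile, at least 40 percent of its limiting worst-case excess is avoidable. Since $\gamma_1<\gamma_2$, the nominal criterion strictly understates the minimax cost of unbiased estimation.

### 4.2 Threats to Validity

1. The results are asymptotic with $p$ fixed. No experiments are reported, and no advantage is claimed at a particular finite budget.
2. The game values are characterized and bounded, but are not obtained in closed form.
3. Lemma 1(c) is an existence statement. The explicit plans in Appendix B may be used in its place, and they achieve the constants $0.60$ and $0.83$.
4. Theorem 1 concerns the nominal variance of AT-GD, not its mean squared error.

## 5 Related Work

The first related line of work proves first-order convergence to OA. It includes Rekab's sequential reliability scheme [8], AT-GD [1], the adaptive stratified sampler of Étoré and Jourdain [6], and the posterior sampling rule of Morikawa et al. [7]. Those studies keep the unknown parameters fixed. The present theorems identify the next term in the worst case.

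A second line gives finite-budget bounds. Carpentier and Munos [3], [4] obtained the exponent $4/3$ for the nominal criterion, up to logarithms. The idea of combining rarely failing strata with noisy ones in a lower bound comes from [4]. Carpentier et al. [5] also bound the true error. Their models include nonbinary outcomes, whereas this work uses binary outcomes to obtain exact constants.

A third line concerns randomized experiments. Dai et al. [9] and Zhao [10] study adaptive Neyman allocation. Yamin [11] shows that a pilot of order $t^{2/3}$ is optimal up to a constant factor within a class of two-wave designs. Sudijono et al. [12] find an exact $t^{-4/3}$ term for a different quantity, the minimax risk of nonadaptive finite-population experiments.

Finally, sequential estimation of a Poisson rate with a sampling cost was studied by Vardi [13]. Besides Poissonization, the proofs use Fan's minimax theorem [14], the van Trees method [15], and the sequential information identity of Wolfowitz [16]. They also adapt Hájek's projection [17], randomized bias removal [18], and the data-dependent spending of a fixed total weight [19]. The contribution here is the reduction of the testing problem to the Poisson games, in both directions and without loss in the leading constant.

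## 6 Conclusions and Future Work

For independent binary tests and a fixed profile, the convergence theorem for AT-GD has been sharpened, after a repair, to an exact worst-case asymptotic formula. The optimum over all strategies has been determined for three criteria.

It remains to compute the game values more accurately, to attain them without knowing $t$, and to let the number of subdomains grow with the budget.

## Appendix A

**Proof of Theorem 1.**

*Step 1: A Poisson inequality.* Let $K_y$ be a Poisson process of rate $\lambda$, and let $\tau=\inf\{y:y^3\ge\max(K_y,1)\}$. Then $\tau\ge1$ and $\tau^3=\max(K_\tau,1)$. We claim that
$$E\frac{(\tau-\sqrt\lambda)^2}{\tau}\le1.\tag{A.1}$$

Put $M_y=K_y-\lambda y$ and $g(y)=y^{-3}(y+\sqrt\lambda)^{-2}$. The integrand in (A.1) is $(\tau^3-\lambda\tau)^2g(\tau)$. It equals $M_\tau^2g(\tau)$ if $K_\tau\ge1$, and is at most $M_\tau^2g(\tau)+g(1)$ otherwise.

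Since $g$ decreases, $M_y^2g(y)-\lambda\int_a^yg$ is a supermartingale for $y\ge a$. Optional stopping and Fatou's lemma give
$$E[M_\tau^2g(\tau);\tau\ge a]\le\lambda ag(a)+\lambda\int_a^\infty g\le\frac{3\lambda}{2a^2(a+\sqrt\lambda)^2}.$$

For $\lambda\le16$, take $a=1$. The left side of (A.1) is then at most $(1+3\lambda/2)/(1+\sqrt\lambda)^2\le1$.

For $\lambda>16$, the event $\tau\ge2$ contributes at most $3/8$. On $\tau<2$ we have $K_1\le7$, which has probability at most $2^7E2^{-K_1}=128e^{-\lambda/2}$. This event contributes at most $128e^{-\lambda/2}(\sqrt\lambda-1)^2<0.39$. Thus (A.1) holds.

*Step 2: Estimation errors.* Assign each subdomain an infinite sequence of outcomes. Let $\hat u_i(n)$ be $\hat\sigma_i/\sqrt h$ after $n$ of them, and put
$$X_i(y)=\sup_{n\ge y/h}|\hat u_i(n)-u_i| .$$
Uniformly in $\theta$ and $h$,
$$EX_i(y)^4=O(y^{-2}).\tag{A.2}$$

To see this, let $k=\lceil y/h\rceil$ and $D=\sup_{n\ge k}|F_i(n)/n-\theta_i|$. For $n\ge k$,
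$$|\hat\sigma_i-\sigma_i|\le k^{-1/2}+\min(\sqrt D,D/\sigma_i).$$
Doob's inequality for reverse martingales gives $ED^2\le4\sigma_i^2/k$ and $ED^4=O(\sigma_i^4/k^2+\sigma_i^2/k^3)$. Use the first bound if $k\sigma_i^2<1$, and the second otherwise.

*Step 3: The common level.* AT-GD maximizes the index $I_i(n)=p_i\hat u_i(n)/(hn)$. Let $z$ be the smallest winning index during the run, and put $y_i=hn_i$. For every $i$,
$$I_i(n)\ge z\ \text{ for all }n<n_i,\qquad I_i(n_i')\le z\ \text{ for some }n_i'\le n_i.\tag{A.3}$$
Since $\hat\sigma_i^2\ge1/(4n)$ after $n$ tests,
$$y_i\ge hn_i'\ge\big(p_i/(2z)\big)^{2/3}.\tag{A.4}$$

For $t\ge2m$, some subdomain has $n_i-1\ge t/(2m)$. Hence $z\le2m(1+X/\omega)$, where $X=\max_iX_i(\omega/(2m))$.

If $z>4m$, then $X>\omega$. By (A.4), the scaled nominal variance is then at most $2\omega^2z\le8mX^4/\omega^2$. By (A.2), this event has vanishing probability and contributes $o(1)$ to the expectation.

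Now suppose that $z\le4m$. By (A.4), $hn_i'\ge2y_0$ for a constant $y_0>0$. For $h\le y_0$, applying (A.3) at $n_i'$ and at $n_i-1$ gives
$$|zy_i-p_iu_i|\le d_i:=X_i(y_0)+4mh.\tag{A.5}$$

Put $Z_i=(zy_i-p_iu_i)^2/y_i$. On this event $Z_i\le d_i^2/y_0$, so the variables $Z_i1_{\{z\le4m\}}$ are uniformly integrable by (A.2). Since $\sum_iy_i=\omega$,
$$\sum_i\frac{p_i^2u_i^2}{y_i}-\frac{s^2}{\omega}=\sum_iZ_i-\frac{(z\omega-s)^2}{\omega}\le\sum_iZ_i.\tag{A.6}$$

*Step 4: Upper bound.* Take any sequence of parameters in $\Theta$. By the symmetry of the repaired rule, assume $\theta_i\le1/2$. Along a subsequence, $\theta_i/h\to\lambda_i\in[0,\infty]$ and $s/\omega\to c$.

Let $A=\{i:\lambda_i<\infty\}$. Then $c\le1-p(A)$. Summing (A.5) shows that $z\to c$ in probability. If $c=0$ or $\lambda_i=\infty$, then (A.4) or (A.5) gives $y_i\to\infty$, so $Z_i\to0$ in probability.

Suppose that $c>0$ and $i\in A$. The rescaled failure times converge in law to those of a Poisson process $K_y$ of rate $\lambda_i$. The limiting index is $p_i\sqrt{\max(K_y,1)}/y^{3/2}$. Let $\tau_i$ be the first time it reaches $c$.

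The limiting index, or its left limit, can equal $c$ only at times in a fixed countable set. Almost surely none of these is a jump time. Thus the index is below $c$ just after $\tau_i$, and its infimum on $(0,\tau_i-a]$ exceeds $c$ for each $a\in(0,\tau_i)$. By (A.3) and (A.4), $y_i$ converges in law to $\tau_i$.

Consequently $Z_i$ converges in law to $(c\tau_i-p_i\sqrt{\lambda_i})^2/\tau_i$. Rescale time by $(p_i/c)^{2/3}$ and apply (A.1). The mean of this limit is at most $c^{4/3}p_i^{2/3}$. By (A.6) and uniform integrability, the upper limit of the scaled excess is at most $\Phi(p)$.

*Step 5: Lower bound.* Take a maximizing set $A$ in (1). Put $\theta_i=0$ on $A$ and $\theta_i=\varepsilon$ elsewhere. Then $c=1-p(A)$, and Step 4 gives $y_i\to(p_i/c)^{2/3}$ in probability on $A$. By Cauchy–Schwarz, the left side of (A.6) is at least
$$\frac{c^2\omega^2}{\omega-\sum_Ay_i}-c^2\omega\ge c^2\sum_Ay_i .$$
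Fatou's lemma gives a lower limit of at least $\Phi(p)$. □

## Appendix B

**Proof of Lemma 1.** In Steps 1 and 2, the first look has duration $x$ and count $K$. Put $\nu=\sqrt{\lambda x}$, and let $\beta_k=\sqrt{k+1}$ for $k\ge1$. Both plans have regret $x$ at $\lambda=0$, so assume $\nu>0$. We use the identities
$$\nu^2Eg(K)=E[Kg(K-1)],\qquad 2\nu=E[K/\nu+\nu].\tag{B.1}$$

The second looks below have unbounded duration. Replacing $\beta_K$ by $\beta_{\min(K,n)}$ in the second look gives a plan in the sense of Section 3.2.1. Since $P(K>n)\le\lambda x/n$, this adds only $O((1+\lambda^2)/\sqrt n)$ to the regret. It therefore does not affect the bounds on (2).

*Step 1: $\gamma_1\le0.60$.* Let $\beta_0=0.46$, $x=\beta_0^{2/3}<0.60$, and $\tau=\beta_K/\sqrt x$. The regret is $x^{-1/2}E[(\nu-\beta_K)^2/\beta_K]$. By (B.1), it is at most $x$ if
$$E[K/\nu+\nu-a_K]\ge0,$$
where $a_0=0$ and $a_k=k/\beta_{k-1}+\beta_k-\beta_0$.

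For $k\ge2$ we have $a_k\le2\sqrt k$, so these terms are nonnegative. Keep $k\le4$ and multiply by $e^{\nu^2}/\nu^2$. It suffices to prove
$$2/\nu+\nu-3.13+Y_2+Y_3+Y_4\ge0,$$
where
$$Y_2=\frac{\nu(\nu^2-2.69\nu+2)}2,\quad Y_3=\frac{\nu^3(\nu^2-3.28\nu+3)}6,\quad Y_4=\frac{\nu^5(\nu^2-3.78\nu+4)}{24}.$$

All three are nonnegative. Differentiation shows that $Y_3$ and $Y_4$ increase, and that $Y_2\ge0.124$ for $\nu\ge0.85$. Three cases finish the step:

- If $\nu\le0.85$, then $2/\nu+\nu>3.2$.
- If $0.85\le\nu\le1.1$, then $2/\nu+\nu\ge2.918$ and $Y_3\ge0.095$.
- If $\nu\ge1.1$, then $2/\nu+\nu\ge2.828$, $Y_3\ge0.133$, and $Y_4\ge0.070$.

*Step 2: $\gamma_2\le0.83$.* Let $x=(3/4)^{2/3}<0.83$. During the first look, use the weight $H_y=2\sqrt y$ if no event precedes time $y$. Use $H_y=\sqrt y/\beta_k$ if $k\ge1$ events precede it. Then $W=\int_0^xH_y\,dy\le1$, with equality if $K=0$.

Take a second look of duration $(1-W)\beta_K/\sqrt x$, with constant weight $\sqrt x/\beta_K$. Let $\delta$ be the sum of the weights at the event times.

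The weights are predictable and integrate to 1. Hence $\delta$ is unbiased with variance $\lambda E\int H_y^2\,dy$, and
$$r(\lambda)=E\int_0^\tau(\sqrt\lambda H_y-1)^2dy .$$
With $Q(\nu)=E[(\nu-\beta_K)^2/\beta_K;K\ge1]$, this gives
$$\frac{r(\lambda)}x\le\frac1{\nu^2}\int_0^{\nu^2}\Big[e^{-\mu}(2\sqrt\mu-1)^2+\frac{Q(\sqrt\mu)}{\sqrt2}\Big]d\mu+\frac43Q(\nu).\tag{B.2}$$

We first show that $Q\le1/4$. By (B.1),
$$e^{\nu^2}\Big(\frac14-Q\Big)=P(\nu)+\sum_{k\ge2}\frac{\nu^{2k}}{k!}\Big(\frac k\nu+\nu-\sqrt k-\sqrt{k+1}+\frac14\Big),$$
where $P(\nu)=\frac14-(\sqrt2-\frac14)\nu^2+\nu^3>0$. The terms with $k\ge4$ are nonnegative. Those with $k=2,3$ can be negative only for $1.1<\nu<2$. There their sum is at least $-0.046\nu^4$, while $P(\nu)\ge0.1\nu^3$. Thus $Q\le1/4$.

The function $e^{-\mu}(2\sqrt\mu-1)^2$ has average at most $1/6$ on $[0,1/4]$, and is below $0.48$ afterwards. For $\nu\ge1/2$, the right side of (B.2) is therefore at most $0.48+0.177+0.334<1$.

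For $\nu\le1/2$, we have $Q(\nu)\le E[\beta_K;K\ge1]\le\sqrt2\nu^2$. The right side of (B.2) is then at most $1-8\nu/3+4.4\nu^2\le1$. Hence $r\le x$ everywhere.

*Step 3: Part (b).* For the upper bound, run independent unbiased plans that are nearly optimal for the marginal priors. Their regrets add.

For the lower bound, use a product prior. The posterior is a product, so the Bayes loss is at least the sum of the expected posterior variances of the $w_i\lambda_i$. For each $i$, simulating the other streams gives a one-stream procedure whose estimate is the posterior mean. Truncating that estimate and adding a short look makes it a plan, at arbitrarily small cost. Optimizing each marginal prior proves (b).

*Step 4: Part (c).* The value $G=G_j(w)$ is finite by Steps 1–3. It is nonnegative because $r(0)\ge0$.

Each regret function is $O(1+\sum_i\lambda_i^2)$. It is continuous by dominated convergence, since the likelihood relative to unit rates is $\prod_i\lambda_i^{K_i}e^{-(\lambda_i-1)\tau_i}$. Here $K_i$ and $\tau_i$ are the count and duration on stream $i$.

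The priors with $\int|\lambda|^3d\pi\le M$ form a weakly compact convex set. On this set, $\int r\,d\pi$ is affine and continuous in $\pi$. The regret functions form a convex set, because plans can be mixed. Under these conditions, Fan's theorem [14] allows the supremum and infimum to be exchanged. Some plan thus has $\int r\,d\pi\le G+\eta$ for all these priors.

Take $M=(G+\eta)/\eta$. If $|\lambda|^3\le M$, a point mass gives $r(\lambda)\le G+\eta$. Otherwise, put mass $M/|\lambda|^3$ at $\lambda$ and the rest at zero. This gives $r(\lambda)\le\eta|\lambda|^3$.

*Step 5: The lower bounds in (a).* Let $\tau_0$ and $\delta_0$ be the duration and estimate when no event is seen. They depend only on the private randomness. Given that randomness, no event is seen with probability $e^{-\lambda\tau_0}$. For $j=1,2$, part (c) shows that it suffices to bound the larger of the regrets at two fixed rates.

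For $j=1$, we have $r(0)=E\tau_0$ and $r(2.89)\ge E\varphi(\tau_0)$, where
$$\varphi(y)=e^{-2.89y}(1.7-y)_+^2/y .$$
This function is convex and nonincreasing, as a product of nonnegative functions with these properties. If $r(0)\le0.53$, Jensen's inequality gives $r(2.89)\ge\varphi(0.53)>0.55$.

For $j=2$, work at $\lambda=4$ and put $M=K-4\tau$. Then $EM=0$ and $EM^2=4E\tau$. Differentiating $E\delta=\lambda$ gives $E[\delta M]=4$. Thus $Z=\delta-4-M/2$ has mean zero and $EZ^2=r(4)$. Keeping only the paths without events gives
$$r(4)+\tfrac1{16}=E(Z-\tfrac14)^2\ge E\big[e^{-4\tau_0}(\tfrac{17}4-2\tau_0-\delta_0)^2\big]\ge E\psi(\tau_0)-3E\delta_0^2,$$
where $\psi(y)=(\frac{17}4-2y)_+^2/(e^{4y}+\frac13)$. The last inequality follows by minimizing a quadratic in $\delta_0$.

The function $\psi$ is convex for $y\ge0$, with $\psi(0.63)>0.70$ and $\psi'(0.63)<-3$. If $r(0)=E\tau_0+E\delta_0^2\le0.63$, the tangent line gives $r(4)\ge0.70-1/16>0.63$.

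For $j=3$, use the gamma prior with shape $1/10$ and rate $1/30$. The posterior has shape $a=K+1/10$ and rate $y=\tau+1/30$. The posterior regret is at least
$$\frac a{y^2}+y-\frac{2\Gamma(a+1/2)}{\Gamma(a)\sqrt y}-\frac1{30}.$$
The ratio $\Gamma(a+1/2)/\Gamma(a)$ is at most $\sqrt a$, and is below $\sqrt a/2$ at $a=1/10$. The first three terms therefore have a nonnegative sum, which is at least $(a/y^2+y)/2$ when $K=0$. Hence
$$\gamma_3\ge\frac12\min_{y>0}\,(30y)^{-1/10}\Big(\frac1{10y^2}+y\Big)-\frac1{30}>0.29,$$
where the minimum is attained at $y^3=7/30$. □

## Appendix C

**Proof of Lemma 2.** It suffices to treat $c=1$. Applying that case with $c^{2/3}h$ in place of $h$, and $\eta^2$ in place of $\eta$, gives (3). For $j=1,2$ it also suffices to treat one subdomain, since the losses of independent routines add.

Take a plan from Lemma 1(c) with tolerance $\eta/2$ and bound $b$. Generate a Poisson clock of rate $1/h$ on $[0,b]$, and let $J$ be its number of ticks. Lay the looks consecutively along this interval. At each tick inside a look, test the corresponding subdomain and report any event to the plan.

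By thinning, the plan sees Poisson streams of exactly the rates $\lambda_i$. The expected number of tests is $E\tau/h$. For $j=2,3$, the estimate $h\delta$ of $h\sum_iw_i\lambda_i$ has scaled loss $\ell_j$.

Put $\bar n=\lceil20b/h\rceil$. Since $1+J\le2^J$,
$$E[(1+J)3^J;J>\bar n]\le2^{-\bar n}E12^J\le e^{-2b/h}.\tag{C.1}$$
The event $J>\bar n$ is known before testing starts. The routine is completed as follows.

*Criterion 1.* If $J>\bar n$, run $\bar n$ tests. Otherwise follow the plan, and then add tests until at least $\tau/h$ have been run. The scaled loss is at most $\ell_1+o(1)$. The compensated clock is a martingale, so the expected number of added tests is at most $1+\sqrt{b/h}$.

*Criterion 3.* If $J>\bar n$, run no tests and report zero. By (C.1), the scaled loss rises by $o(1)$.

*Criterion 2.* Truncate as for Criterion 3, and then remove the bias. Let $x=h\lambda\in[0,1]$ be the event probability.

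Given $J=l$, the mean of the untruncated estimate is a polynomial
$$q_l(x)=\sum_{z\in\{0,1\}^l}a_z\,x^{|z|}(1-x)^{l-|z|},\qquad |a_z|\le bh(1+l).$$
The absolute values of its monomial coefficients sum to at most $bh(1+l)3^l$. The missing part of the mean is
$$\sum_{l>\bar n}P(J=l)q_l(x)=wx-\sum_{l\le\bar n}P(J=l)q_l(x).$$
The right side shows that this is a polynomial $\sum_{k\le\bar n}g_kx^k$. The left side and (C.1) show that $\sum_k|g_k|\le bhe^{-2b/h}$.

Independently, with probability $h$, run $\bar n$ fresh tests with event indicators $z_1,\dots,z_{\bar n}$. In that case add $h^{-1}\sum_kg_kz_1\cdots z_k$ to the estimate. This restores exact unbiasedness. It adds $O(1)$ expected tests and at most $b^2e^{-4b/h}$ to the variance.

In all three cases at most $2\bar n$ tests are used, and $\ell+ET\le\ell_j+E\tau+o(1)$ uniformly in the failure rates. Finally,
$$u_i=\sqrt{\lambda_i(1-h\lambda_i)}\ge\sqrt{\lambda_i}-h\lambda_i^{3/2},$$
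which gives (3) for small $h$. □

## Appendix D

**Proof of Theorem 2.** The formulas and bounds for $C_j$ follow from its definition and Lemma 1(b). When $m=2$, every admissible set $A$ is a singleton. It remains to prove that $\rho_j/h^2\to C_j$.

### D.1 Upper Bound

Fix $\alpha$ and $\eta$, and take $b'$ valid for all choices of $A$ and $w$. Every $o(1)$ below is uniform on $\Theta$. For large $\omega$, we have $h\le\alpha\le hn_0\le2\alpha$. Also $\omega-\omega'\le T+3m\alpha$, and therefore $\omega'\ge\omega/2$.

*The pilot.* If $\sigma_i>0$, then $\sqrt h\,|\tilde u_i-u_i|\le|\tilde\theta_i-\theta_i|/\sigma_i$. If $\sigma_i=0$, then $\tilde u_i=u_i$. In both cases $E(\tilde u_i-u_i)^2\le1/\alpha$.

For large $\omega$ and $i\in B$, the threshold in Step 2 gives $1/(2\alpha^2)\le\tilde u_i\le\omega$. Define
$$D=\sum_{i\in B}p_i\frac{(\tilde u_i-u_i)^2}{\tilde u_i},\qquad \zeta=\frac{|\tilde s-s_B|}{\omega}.$$
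Then $ED\le2\alpha$ and $E\zeta^2\le1/(\alpha\omega^2)$.

A subdomain with event probability $h\lambda_i$ shows at most $\alpha^{-3}$ pilot events with probability at most $2^{\alpha^{-3}}e^{-\alpha\lambda_i/2}$. Hence $E|\lambda|^3$, with the sum taken over the random set $A$, is bounded by a constant depending only on $\alpha$ and $m$. The same holds for $Es_A^2$.

*The remaining tests.* Given Steps 1–4, the estimate on $B$ is unbiased. Thus its squared error adds to that on $A$ in expectation, and AT-P is unbiased for $j=2$.

Put $c_B=s_B/\omega\le1$. Under each criterion, the conditional scaled loss on $B$ is at most
$$\frac{\tilde s}{\omega'}\sum_{i\in B}\frac{p_iu_i^2}{\tilde u_i}=\frac{\tilde sD+s_B^2-(\tilde s-s_B)^2}{\omega'}\le2D+\frac{s_B^2}{\omega}+c_B^2T+3m\alpha+o(1).$$

Since $s^2/\omega\ge s_B^2/\omega+2c_Bs_A$, the scaled excess given the pilot is at most
$$\ell+c_B^2ET-2c_Bs_A+2D+3m\alpha+o(1).$$
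We have $c_B^2-c^2\le2\zeta$ and $c-c_B\le\eta+\zeta$. By (3), the last display is at most
$$c^{4/3}G_j(w)+\eta(1+|\lambda|^3)+2b'\zeta+2(\eta+\zeta)s_A+2D+3m\alpha+o(1).$$

Because $c\le\max(\eta,1-p(A))$, the first term is at most $C_j+O(\eta^{4/3})$. Averaging over the pilot yields
$$\limsup\ h^{-2}\sup_\Theta(L_j-V^*)\le C_j+O_\alpha(\eta)+(3m+4)\alpha .$$
Choosing first $\alpha$ and then $\eta$ small proves the upper bound.

### D.2 Lower Bound

*Step 1: The prior.* Take $A$ and $w$ attaining $C_j$. Let $B$ be the complement of $A$, and put $c=p(B)$. Divide $A$ into *blocks*: singletons for $j=1,2$, and one block for $j=3$.

Give the blocks independent priors on their rates $\lambda_i$, with finite third moments. Choose them so that their minimal Bayes regrets at price $c$ sum to at least $C_j-\eta$.

For $j=2$ we may assume that each prior has infinite support. Mixing in a small exponential component costs arbitrarily little, because $r(\lambda)\ge-2c|w|\sqrt\lambda$.

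Put $\kappa=h/\varepsilon\le\omega^{-2}$. Give subdomain $i\in A$ the event probability
$$x_i=\varepsilon(1-e^{-\kappa\lambda_i})\le\min(\varepsilon,h\lambda_i).$$

Fix $\Delta\in(0,1/2)$. Give all subdomains in $B$ the common failure rate $\vartheta=\varepsilon\xi$. Here $\xi$ is independent of the $\lambda_i$ and has density proportional to $\sin^2(\pi(1-\xi)/\Delta)$ on $[1-\Delta,1]$. Treat $B$ as one further block.

This prior is supported on $\Theta$, and $\sigma^2=\vartheta(1-\vartheta)$ lies in $[(1-\Delta)v^2,v^2]$. Expectations now include the prior. All $o(1)$ terms are uniform over strategies.

*Step 2: Separation of the blocks.* Let $\mathcal H$ be the history of selections and outcomes. It takes finitely many values, and its likelihood factors over the blocks. The blocks are therefore independent given $\mathcal H$. Averaging over the private randomness given $\mathcal H$, we may assume that $\hat f$ is a function of $\mathcal H$.

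For a block $\beta$, write $f_\beta=\sum_{i\in\beta}p_i\theta_i$. For $j=2,3$, we claim that there are functions $\delta_\beta$ of $\mathcal H$ with
$$E(\hat f-f)^2\ge\sum_\beta E(\delta_\beta-f_\beta)^2.\tag{D.1}$$
For $j=3$, take the posterior means.

For $j=2$, let $\mathcal V_\beta$ be the space of variables $E[g\mid\mathcal H]$, where $g$ is a bounded centered function of the failure rates $\theta_\beta$ in block $\beta$. These spaces are finite-dimensional. They are mutually orthogonal, because the blocks are independent both a priori and given $\mathcal H$.

Let $\delta_\beta$ be $Ef_\beta$ plus the projection of $\hat f$ onto $\mathcal V_\beta$. For every such $g$, unbiasedness gives
$$E[\delta_\beta g]=E[\hat fg]=E[f_\beta g].$$
Thus $E[\delta_\beta\mid\theta_\beta]=f_\beta$ almost surely. For a singleton block in $A$, the left side is a polynomial in its failure rate. The prior has infinite support, so the identity holds at every failure rate.

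Bessel's inequality gives $\operatorname{Var}\hat f\ge\sum_\beta\operatorname{Var}\delta_\beta$. Subtracting $\operatorname{Var}f=\sum_\beta\operatorname{Var}f_\beta$ proves (D.1). For $j=1$, the loss is already a sum over blocks.

*Step 3: The block $B$.* Let $q$ be the density of $\vartheta$. Let $n_B$ and $F_B$ be the numbers of tests and failures in $B$, and put $n_A=t-n_B$. Define
$$W=F_B-n_B\vartheta+(\sigma^2q)'/q .$$

Integration by parts for each history gives $E[W(\delta_B-c\vartheta)]=cE\sigma^2$. Wald's identities give $EW^2=E[\sigma^2n_B]+O_\Delta(1)$, uniformly in $\varepsilon$. Expanding $E(\delta_B-c\vartheta-cW/t)^2\ge0$ yields
$$E(\delta_B-c\vartheta)^2\ge c^2E\Big[\sigma^2\Big(\frac1t+\frac{n_A}{t^2}\Big)\Big]-O_\Delta(t^{-2}).$$
The nominal loss on $B$ obeys the same bound, since it is at least $E[c^2\sigma^2/n_B]$.

For a block $\beta\subseteq A$, let $\bar\ell_\beta$ be its scaled Bayes loss from Step 2. Let $T_\beta$ be $h$ times its number of tests. Now subtract $EV^*$, using $\sigma_i^2\le h\lambda_i$ on $A$, $v^2/t^2=h^3$, and $t^{-2}=o(h^2)$. The scaled Bayes excess is at least
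$$(1-\Delta)\sum_{\beta\subseteq A}\big(\bar\ell_\beta+c^2ET_\beta\big)-2c\,E\sum_{i\in A}p_i\sqrt{\lambda_i}-o(1).\tag{D.2}$$

*Step 4: From a strategy to a plan.* Fix a block $\beta\subseteq A$. A plan for its streams can imitate the strategy as follows. It draws the parameters of the other blocks from their priors and simulates their tests.

When the strategy requests a test in $i\in\beta$, the plan takes a look of duration $\kappa$ at stream $i$ with probability $\varepsilon$. It reports an event exactly when that look is taken and is nonempty. The event probability is $x_i$, as required.

Let $\tau^\circ$ be the total duration of these looks. Then $\tau^\circ-T_\beta$ is the final value of a centered martingale, with variance at most $\kappa^2\varepsilon t=\kappa\omega\le1/\omega$. Add one look that extends the duration to $\tau=\max(\tau^\circ,T_\beta)+\Delta$. Thus
$$E\tau\le ET_\beta+\Delta+o(1).$$

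For $j=1$,
$$\frac{\lambda_i}{\tau}\le\frac{u_i^2}{T_\beta}+\frac{\lambda_i-u_i^2}{\Delta}.$$
The last term has expectation $o(1)$ by dominated convergence.

For $j=3$, subtract the known constant from $\delta_\beta$ and divide by $h$. This estimates $\sum_iw_ix_i/h$ with Bayes loss $\bar\ell_\beta$. Since $x_i/h\to\lambda_i$ in $L^2$ under the prior, its Bayes loss for $\sum_iw_i\lambda_i$ is at most $(1+\Delta)\bar\ell_\beta+o(1)$.

For $j=2$, the same estimate is unbiased for $w_i(1-e^{-\kappa\lambda_i})/\kappa$ by Step 2. Take $n=\lceil\omega\rceil$ further looks of duration $\kappa$, with counts $Y_1,\dots,Y_n$, and add
$$\frac{w_i}{n\kappa}\sum_{l=1}^n(Y_l-1)_+ .$$
The result is unbiased for $w_i\lambda_i$. The added duration is $o(1)$. The added variance is at most $\lambda_i^2/n$, because $(Y-1)_+^2\le Y(Y-1)$.

In each case we have a plan in the sense of Section 3.2.1. Its Bayes value of $\ell_j+c^2E\tau$ is at most
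$$(1+\Delta)\big(\bar\ell_\beta+c^2ET_\beta\big)+\Delta+o(1).$$
By Step 1, these Bayes values sum over the blocks to at least $C_j-\eta+2cE\sum_Ap_i\sqrt{\lambda_i}$.

Substitute this in (D.2). Let $\omega\to\infty$, then $\Delta\to0$, and then $\eta\to0$. The worst-case excess is at least the Bayes excess, so $\liminf\rho_j/h^2\ge C_j$. □
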